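# Symmetric multisplitting with several diagonally compensated reductions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric multisplitting method of Cao and Liu takes all its splittings from one diagonally compensated reduction of a symmetric positive definite matrix $A$. We give each splitting its own weighting vector, with entries of either sign, and ask how many splittings are needed for a convergence rate that depends only on the sparsity graph of $A$. The answer is the bridge-depth $d$ of that graph, up to a polynomial in general and up to a constant factor for bounded treewidth. There always exist $d$ reductions with convergence factor at most $1-1/d+\eta$, for any $\eta>0$. In the worst case at least $d^{1/10-o(1)}$ splittings are needed, even with arbitrary diagonal weighting matrices and arbitrary P-regular splittings of symmetric H-matrices that dominate $A$. For order $n$ and half-bandwidth $\beta$, $2\le\beta<n$, the number is $\Theta(\beta\log(2n/\beta))$.

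*Keywords:* Multisplitting; Diagonally compensated reduction; H-matrix; Bridge-depth; Graph minor

## 1. Introduction

Let $A$ be a sparse symmetric positive definite (s.p.d.) matrix, and suppose that

$$Ax=b \tag{1.1}$$

is to be solved by a multisplitting method [1]. White [2] treated s.p.d. matrices in dissection form. Cao and Liu [3] removed this restriction by first replacing $A$ with a Stieltjes matrix, its diagonally compensated reduction [4]. Nonstationary and two-stage methods for s.p.d. systems were studied in [5,6]. These results establish convergence, but the rate may deteriorate as the entries of $A$ vary. In [3] all the splittings come from the same reduction, whose weighting vector is arbitrary. This suggests a question that we have not found in the literature. *If every splitting may use its own reduction, how many splittings are needed to make the rate independent of the entries of $A$?*

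We allow weighting vectors of either sign, and show that the answer is governed by the bridge-depth of the sparsity graph. Bougeret, Jansen and Sau [7] introduced this parameter to study the vertex cover problem. That many reductions always suffice (Theorem 1). A polynomially related number is necessary for the much wider class of splittings defined by (2.3) (Theorems 2 and 3). For band matrices and square grids the bounds agree up to constant factors (Theorem 4). The lower bounds concern the worst matrix with a given graph. The upper bound is an existence result: its weighting vectors are obtained by solving systems with principal submatrices of $A$, and no saving in total work is claimed.

The closest lower bounds known to us concern a single preconditioner. Null spaces of semidefinite H-matrices have a very special form [8,9], and some finite element matrices have no good diagonally dominant approximation [10]. We use the same obstruction for many splittings, and on many scales at once.

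## 2. Preliminaries

We write $X\preceq Y$ if $Y-X$ is symmetric positive semidefinite. The spectral radius is $\rho(\cdot)$, the Euclidean norm is $\|\cdot\|$, and logarithms have base 2. Square brackets denote principal submatrices and induced subgraphs. For a finite simple graph $\Gamma$ on $n\ge1$ vertices, $\mathcal P(\Gamma)$ is the set of s.p.d. matrices with the *pattern* of $\Gamma$, that is, with $a_{ij}=0$ whenever $i\ne j$ are nonadjacent.

Let $v$ have no zero entry. Let $R$ keep the off-diagonal entries of $A$ with $a_{ij}v_iv_j>0$, and be zero elsewhere. Define the diagonal matrix $D$ by $Dv=Rv$. The *reduction of $A$ with weighting vector $v$* is

$$\widehat A(v)=A-R+D. \tag{2.1}$$

Expanding the squares gives

$$x^T\widehat A(v)x=x^TAx+\sum_{i<j}\max\{a_{ij}v_iv_j,0\}\Big(\frac{x_i}{v_i}-\frac{x_j}{v_j}\Big)^2 , \tag{2.2}$$

so $\widehat A(v)\succeq A$. If $\Sigma=\operatorname{diag}(\operatorname{sign}v_i)$, then $\Sigma\widehat A(v)\Sigma$ is the Stieltjes matrix that [3,4] associate with $\Sigma A\Sigma$ and the positive vector $\Sigma v$.

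Signs are needed already for $A=\begin{pmatrix}1&1-\varepsilon\\1-\varepsilon&1\end{pmatrix}$ with small $\varepsilon>0$. A Stieltjes matrix has a nonnegative eigenvector for its least eigenvalue. Hence every Stieltjes $S\succeq A$ satisfies $S\succeq I$, although $A$ has the eigenvalue $\varepsilon$.

Let $\mathcal H$ be the cone of sums of matrices $zz^T$ in which $z$ has at most two nonzero entries. It is closed, and it contains every symmetric H-matrix with positive diagonal [8], in particular $\widehat A(v)$. A subspace is *split* if it has a basis with pairwise disjoint supports. For $S\succeq0$ put $\Phi(S)=I-(I+S)^{-1}$. The map $\Phi$ is monotone and preserves null spaces, and $0\preceq\Phi(S)\preceq I$, $\Phi(S)\preceq S$.

**Lemma 1** (cf. [8,9]). *Let $S\in\mathcal H$. Then $\ker S$ is split and $\Phi(S)\in\mathcal H$. If $S$ is s.p.d., its Schur complements belong to $\mathcal H$.*

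**Proof.** The null space is defined by equations of the forms $x_i=0$ and $x_i=cx_j$ with $c\ne0$. Each connected group of variables contributes at most one basis vector, so the null space is split.

For $w_i>0$ we have

$$\min_t\sum_iw_i(t-y_i)^2=\sum_{i<j}w_iw_j(y_i-y_j)^2\Big/\sum_iw_i .$$

Taking each $y_i$ to be a multiple of a coordinate shows that minimizing over one variable preserves $\mathcal H$. This covers Schur complements. It also covers $\Phi(S)$, since $x^T\Phi(S)x=\min_y(y^TSy+\|x-y\|^2)$. □

We call a splitting $A=M-N$ *admissible* if

$$A\preceq S\preceq M+M^T\quad\text{for some }S\in\mathcal H . \tag{2.3}$$

This includes $M=\widehat A(v)$. It includes every $M$ that gives a P-regular splitting of a symmetric H-matrix $S\succeq A$, which means that $M+M^T-S$ is s.p.d. With $S=2M$, it includes every convergent splitting of $A$ in which $M$ is an s.p.d. H-matrix. No sparsity is required of $M$ or $S$.

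Given splittings $A=M_k-N_k$ and nonnegative diagonal matrices $E_k$ with sum $I$, the symmetric multisplitting method is

$$x^{j+1}=x^j+G(b-Ax^j),\qquad G=\frac12\sum_{k=1}^K\big(E_kM_k^{-1}+M_k^{-T}E_k\big). \tag{2.4}$$

Since $G$ is symmetric, the convergence factor is

$$\rho(I-GA)=\max_{f\ne0}\Big|1-\frac{f^TGf}{f^TA^{-1}f}\Big| . \tag{2.5}$$

The entire method of [3] is a single admissible splitting. Indeed, [3, Theorem 1] gives $\rho(I-G\widehat A)<1$ for the matrix $G$ and the Stieltjes reduction $\widehat A$ used there. Thus $G$ is s.p.d. and $A\preceq\widehat A\preceq2G^{-1}$. In particular, the definiteness hypothesis of [3, Theorem 2] always holds.

A *bridge* is an edge that lies on no cycle. We call a vertex set $T$ a *bridge set* if it meets each component of $\Gamma$ either not at all or in the vertex set of a tree whose edges are bridges. A single vertex is such a tree. A path of bridges is the only path between its ends, which gives two facts.

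(B1) $\Gamma[T]$ is a forest, and each component of $\Gamma-T$ has at most one neighbour in $T$.

(B2) $T\cap X$ is a bridge set of $\Gamma[X]$, for every vertex set $X$.

A *round* deletes a bridge set of the current graph. The *bridge-depth* $\operatorname{bd}(\Gamma)$ is the least number of rounds that delete all vertices [7, Proposition 3.2(4)]. Forests have bridge-depth 1. Treewidth is denoted by $\operatorname{tw}(\Gamma)$.

## 3. Main results

Let $\rho_K(A)$ be the infimum of (2.5) over $K$ admissible splittings and all weighting matrices. Let $\rho_*(A)$ be the infimum over any number of admissible splittings with scalar weights $E_k=\theta_kI$. Write $\rho_K(\Gamma)$ and $\rho_*(\Gamma)$ for the suprema over $A\in\mathcal P(\Gamma)$. The number we seek is

$$\sigma(\Gamma)=\min\{K:\rho_K(\Gamma)<1\}. \tag{3.1}$$

The upper bound uses an elimination in the manner of nested dissection [11]. The point is that one weighting vector captures a whole round.

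**Theorem 1.** *Let $A\in\mathcal P(\Gamma)$, $K=\operatorname{bd}(\Gamma)$ and $\eta>0$. There are vectors $v_1,\dots,v_K$ without zero entries such that $M_k=\widehat A(v_k)$ and $E_k=I/K$ give*

$$\frac1{(1+\eta)K}A^{-1}\preceq G\preceq A^{-1}.$$

*Consequently $\sigma(\Gamma)\le\operatorname{bd}(\Gamma)$ and $\rho_*(\Gamma)\le1-1/\operatorname{bd}(\Gamma)$.*

**Proof.** Let $T_1,\dots,T_K$ be the sets deleted in successive rounds. Put $\Omega_k=T_k\cup\dots\cup T_K$ and $\Omega_{K+1}=\emptyset$. Let $\mathcal L_k$ consist of the vectors $x$ supported in $\Omega_k$ for which $Ax$ vanishes on $\Omega_{k+1}$. Such a vector is determined by its values on $T_k$, and these are arbitrary. The spaces $\mathcal L_k$ are mutually $A$-orthogonal, so their sum is $\mathbb R^n$.

Fix $k$. For $t\in T_k$, let $p_t\in\mathcal L_k$ equal 1 at $t$ and 0 on the rest of $T_k$. It is supported in the set $U_t$ formed by $t$ and the components of $\Gamma[\Omega_{k+1}]$ adjacent to $t$. By (B1) these sets are disjoint, and the only possible edge between $U_t$ and $U_{t'}$ is $tt'$. Since $\Gamma[T_k]$ is a forest, there are signs $\xi_t$ with $a_{tt'}\xi_t\xi_{t'}\le0$ for all $t\ne t'$ in $T_k$. Put $u=\sum_t\xi_tp_t$, and obtain $v$ from $u$ by replacing each zero entry with $\delta>0$.

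Take $x=\sum_tc_t\xi_tp_t\in\mathcal L_k$. Then $x_i/v_i=c_t$ if $i\in U_t$ and $u_i\ne0$, while $x_i=0$ if $u_i=0$. A term of the sum in (2.2) with $u_iu_j\ne0$ vanishes: either $i,j$ lie in the same $U_t$, or $a_{ij}v_iv_j\le0$. Every other term is $O(\delta)\|c\|^2$. For small $\delta$, the vector $v_k=v$ therefore satisfies $x^T\widehat A(v_k)x\le(1+\eta)x^TAx$ on $\mathcal L_k$. Hence

$$f^T\widehat A(v_k)^{-1}f=\max_x\big(2f^Tx-x^T\widehat A(v_k)x\big)\ge\max_{x\in\mathcal L_k}\big(2f^Tx-(1+\eta)x^TAx\big).$$

By orthogonality, the right sides sum over $k$ to $f^TA^{-1}f/(1+\eta)$. This is the lower bound on $G$. The upper bound follows from $\widehat A(v_k)\succeq A$. □

For the converse we need two lemmas. The first lets us pass to minors.

**Lemma 2.** *If $\Gamma'$ is a minor of $\Gamma$, then $\rho_K(\Gamma')\le\rho_K(\Gamma)$ for every $K$, and $\rho_*(\Gamma')\le\rho_*(\Gamma)$. In particular, $\sigma(\Gamma')\le\sigma(\Gamma)$.*

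**Proof.** Let $B_i$ be the branch sets of the minor, and let $Y$ contain one vertex of each. Let $J$ have the indicator vectors of the $B_i$ as columns. Let $L$ be the direct sum of the Laplacians of the graphs $\Gamma[B_i]$ and the identity on the remaining vertices. Then $\ker L$ is the range of $J$.

Fix $A'\in\mathcal P(\Gamma')$ and $\eta>0$. There is a symmetric $C$ with the pattern of $\Gamma$ such that $J^TCJ=(1+\eta/2)A'$. To obtain it, put the diagonal entries on $Y$, and each nonzero off-diagonal entry on one edge between the corresponding branch sets. Block inversion relative to $\ker L$ shows that $C+tL$ is s.p.d. for large $t$, and that its inverse tends to $J(J^TCJ)^{-1}J^T$. Thus some $A=C+tL\in\mathcal P(\Gamma)$ satisfies

$$A'\preceq(A^{-1}[Y])^{-1}\preceq(1+\eta)A'. \tag{3.2}$$

Let $M,S$ satisfy (2.3) for this $A$. Put $M'=(M^{-1}[Y])^{-1}$ and $S'=(S^{-1}[Y])^{-1}$. The first inverse exists because $M^{-1}$ has a positive definite symmetric part. Lemma 1 and (3.2) give $S'\in\mathcal H$ and $S'\succeq A'$. For $y\in\mathbb R^Y$, extend $M'y$ by zeros to a vector $f$, and put $x=M^{-1}f$. Then $x_Y=y$, and

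$$2y^TM'y=2x^TMx\ge x^TSx\ge y^TS'y .$$

So $M'$ is admissible for $A'$.

An admissible multisplitting of $A$ therefore yields one of $A'$, with weights $E_k[Y]$ and matrix $G[Y]$. By (3.2), each quotient in (2.5) for the latter is a quotient for the former times a number in $[1/(1+\eta),1]$. Hence $\rho(I-G[Y]A')\le\rho(I-GA)+\eta$. As $A'$ and $\eta$ were arbitrary, the lemma follows. □

The second lemma reduces lower bounds to counting dimensions.

**Lemma 3.** *Let $Q_0,\dots,Q_h\succeq0$ have the pattern of $\Gamma$. Put $V_s=\ker(Q_0+\dots+Q_s)$, and assume $d_s=\dim V_s>0$. Suppose that $\tau>0$ and that every split subspace $W\subseteq V_0$ satisfies*

$$\tau\sum_{s=0}^h2^s\dim(W\cap V_s)\le\sum_{s=0}^h2^sd_s . \tag{3.3}$$

*Then $\sigma(\Gamma)\ge\tau$ and $\rho_*(\Gamma)\ge1-2/\tau$.*

**Proof.** For $0<\varepsilon\le1$ put

$$A_\varepsilon=Q_0+\varepsilon Q_1+\dots+\varepsilon^hQ_h+\varepsilon^{h+1}I\in\mathcal P(\Gamma).$$

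We claim that there is a $c>0$, independent of $\varepsilon$, with the following property. If $S\in\mathcal H$, $S\succeq A_\varepsilon$, and $\nu_s(S)$ counts the eigenvalues of $S$ below $c\varepsilon^s$, then

$$\tau\sum_s2^s\nu_s(S)\le\sum_s2^sd_s . \tag{3.4}$$

Otherwise there are counterexamples $(c_i,\varepsilon_i,S_i)$ with $c_i\to0$. Pass to a subsequence on which the counts $\nu_s$ are constant and $\Phi(S_i)$ converges to a matrix $\Phi_\infty$. We may also assume that, for each $s$, orthonormal eigenvectors for the counted eigenvalues converge. Their limits span a space $W_s$ of dimension $\nu_s$.

By Lemma 1, $W=\ker\Phi_\infty$ is split. It lies in $V_0$ because $\Phi_\infty\succeq\Phi(Q_0)$. A unit eigenvector $x$ counted by $\nu_s(S_i)$ satisfies

$$x^T\Phi(S_i)x\le c_i,\qquad x^T(Q_0+\dots+Q_s)x\le\varepsilon_i^{-s}x^TS_ix\le c_i .$$

Thus $W_s\subseteq W\cap V_s$, contrary to (3.3). This proves the claim.

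Now let $M_k,S_k$ satisfy (2.3) for $A_\varepsilon$. On the span of the eigenvectors of $S_k$ not counted by $\nu_s(S_k)$, we have $\|x\|\,\|M_kx\|\ge x^TM_kx\ge\frac12c\varepsilon^s\|x\|^2$. The image $F_{ks}$ of this span under $M_k$ has codimension $\nu_s(S_k)$, and

$$\|M_k^{-1}f\|\le2c^{-1}\varepsilon^{-s}\|f\|\qquad(f\in F_{ks}).$$

For $f\in V_s$ we have $f^TA_\varepsilon f\le C\varepsilon^{s+1}\|f\|^2$. The Cauchy–Schwarz inequality then gives $\|f\|^2\le C\varepsilon^{s+1}f^TA_\varepsilon^{-1}f$. Consequently

$$\|f\|\,\|M_k^{-1}f\|\le C'\varepsilon\,f^TA_\varepsilon^{-1}f\qquad(f\in V_s\cap F_{ks}), \tag{3.5}$$

where $C$ and $C'$ depend on neither $\varepsilon$ nor the splittings.

Suppose $K<\tau$. Summing (3.4) over $k$ shows that $\sum_k\nu_s(S_k)<d_s$ for some $s$. So some nonzero $f\in V_s$ lies in every $F_{ks}$. Since $\|E_k\|\le1$,

$$f^TGf=\sum_k(E_kf)^TM_k^{-1}f\le KC'\varepsilon\,f^TA_\varepsilon^{-1}f .$$

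Thus $\rho_K(A_\varepsilon)\ge1-KC'\varepsilon$. Letting $\varepsilon\to0$ proves $\sigma(\Gamma)\ge\tau$.

Finally let $K$ be arbitrary and $E_k=\theta_kI$. By (3.4), $\sum_k\theta_k\nu_s(S_k)\le d_s/\tau$ for some $s$. For any $f$, the vector $x=M_k^{-1}f$ satisfies $x^TA_\varepsilon x\le2f^Tx$. By Cauchy–Schwarz this implies

$$f^TM_k^{-1}f\le2f^TA_\varepsilon^{-1}f . \tag{3.6}$$

Give $V_s$ the inner product defined by $A_\varepsilon^{-1}$, and extend an orthonormal basis of $V_s\cap F_{ks}$ to one of $V_s$. By (3.5) and (3.6), the quadratic form $f^TM_k^{-1}f$ has trace at most $2\nu_s(S_k)+C'\varepsilon d_s$ on $V_s$. The trace of $f^TGf$ is therefore at most $d_s(2/\tau+C'\varepsilon)$. By (2.5), $\rho_*(A_\varepsilon)\ge1-2/\tau-C'\varepsilon$. □

We apply Lemma 3 to two families of graphs. The first is the *triangular grid* $\Delta_g$. Its vertices are the triples of nonnegative integers with sum $g-1$. For each such triple $p$ with sum $g-2$, the vertices $p+e_1,p+e_2,p+e_3$ form a triangle. Colin de Verdière [12] used these graphs, and the form $Q_0$ below, to obtain eigenvalues of high multiplicity.

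The second family consists of *towers*. An $(m,0)$-tower is a clique on $m$ ordered vertices, called an *initial block*. To form an $(m,s)$-tower, take two disjoint $(m,s-1)$-towers and choose blocks $Y'$ and $Y''$, one in each. Add a set $Z$ of $2m-1$ new vertices, and make $Y'\cup Z\cup Y''$ a clique, called a *link of level $s$*. The blocks are the initial blocks and, when $m=1$, also the sets $Z$. So in a $(1,h)$-tower the links are triangles and every vertex is a block.

It is convenient to treat both lower bounds together by putting

$$\mu(\Gamma)=\min\Big\{\sigma(\Gamma),\ \frac2{1-\rho_*(\Gamma)}\Big\}.$$

Theorem 1 gives

$$1\le\mu\le\sigma\le\operatorname{bd},\qquad \frac\mu2\le\frac1{1-\rho_*}\le\operatorname{bd}. \tag{3.7}$$

**Theorem 2.** (i) *If $\Gamma$ has $\Delta_g$, or the $2g\times2g$ square grid, as a minor, then $\mu(\Gamma)\ge g$.*

(ii) *If $\Gamma$ has an $(m,h)$-tower with $h\ge1$ as a minor, then $\mu(\Gamma)\ge m(h+1)/2$.*

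**Proof.** By Lemma 2 it suffices to treat the minors themselves.

(i) The graph $\Delta_g$ is a minor of the $2g\times2g$ grid. With rows and columns numbered from 0, the vertex $(i,j,g-1-i-j)$ is represented by the positions $i+2j$ and $i+2j+1$ of row $i$. So let $\Gamma=\Delta_g$, where we may assume $g\ge2$, and put

$$x^TQ_0x=\sum_p(x_{p+e_1}+x_{p+e_2}+x_{p+e_3})^2 .$$

The values of a null vector on any one side of $\Delta_g$ are arbitrary, and they determine the other values row by row. Hence $d_0=g$, and the support of every nonzero null vector meets all three sides.

A triangle meets at most one connected component of such a support. The restriction of a null vector to one component is therefore again a null vector. So two nonzero null vectors with disjoint supports would give two disjoint connected sets, each meeting all three sides.

Add three vertices outside $\Delta_g$, each joined to all vertices of one side, and a fourth joined to these three. The resulting graph is planar, yet the two sets would give it a $K_{3,3}$ minor. Thus split subspaces of $V_0$ have dimension at most 1, and Lemma 3 applies with $h=0$ and $\tau=g$.

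(ii) Number the vertices of each link $1,\dots,4m-1$ in the order $Y',Z,Y''$. For each link, take the squared distance of the values of $x$ on it from the values of polynomials of degree less than $2m$. Let $x^TQ_0x$ be the sum of these squared distances. For $s\ge1$, let $x^TQ_sx$ be the sum of $\|x_{Y'}-x_{Y''}\|^2$ over the links of level $s$. Since links are cliques, these matrices have the required pattern.

By interpolation, a vector of $V_0$ is determined by its values on the $2^h$ initial blocks, and these are arbitrary. When $m=1$, the value on $Z$ is the mean of those on $Y'$ and $Y''$. By induction on $s$, a vector of $V_0$ lies in $V_s$ exactly when it takes one common value in $\mathbb R^m$ on the blocks of each constituent $(m,s)$-tower. Thus $d_s=m2^{h-s}$, and the right side of (3.3) is $m(h+1)2^h$.

Let $W\subseteq V_0$ have a basis $\phi_1,\phi_2,\dots$ with disjoint supports. A nonzero polynomial of degree less than $2m$ is nonzero at $2m$ or more of the $4m-1$ points. Hence each link, and so each block, meets at most one of the supports. If $n_i$ counts the initial blocks that meet the support of $\phi_i$, then $\sum_in_i\le2^h$.

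Suppose $x=\sum_ic_i\phi_i\in V_s$ and $c_i\ne0$. Choose an initial block on which $\phi_i$ is nonzero. Then $x$ is nonzero on that block, and hence on every block of the constituent $(m,s)$-tower containing it. These blocks are connected through links, and each link meets only one support. So they all meet the support of $\phi_i$, and $n_i\ge2^s$. It follows that $\dim(W\cap V_s)\le\#\{i:n_i\ge2^s\}$. Therefore

$$\sum_s2^s\dim(W\cap V_s)\le\sum_i\ \sum_{s:\,2^s\le n_i}2^s\le2\sum_in_i\le2^{h+1}.$$

This is (3.3) with $\tau=m(h+1)/2$. □

We next show that large bridge-depth forces one of these minors. The plan of destroying an obstruction by deleting small sets and then repeating follows [7], where the obstruction is a chain of cycles. Polynomial bounds need towers instead. For treedepth, the corresponding bound in terms of treewidth and trees is in [13].

**Lemma 4.** *Let $h$ be the largest integer such that $\Gamma$ has a $(1,h)$-tower as a minor. Then*

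$$\operatorname{bd}(\Gamma)\le(2\operatorname{tw}(\Gamma)+4)(h+1).$$

**Proof.** Put $w=\operatorname{tw}(\Gamma)+1$. We show that if a graph of treewidth less than $w$ has no $(1,h+1)$-tower minor, then $2w+2$ rounds destroy all its $(1,h)$-tower minors. Applying this for $h,h-1,\dots,0$ proves the lemma.

Call a connected vertex set *heavy* if it induces a graph with a $(1,h)$-tower minor. Connected supersets of heavy sets are heavy. Let $r(X)$ be the least number of rounds in $\Gamma[X]$ that leave no heavy set.

(a) *If $r(X)>j+w$, then $X$ contains two disjoint connected sets with $r>j$.*

Otherwise the connected subsets with $r>j$ intersect pairwise. By the Helly property of subtrees, one bag of a tree decomposition of width less than $w$ meets them all. Delete its vertices one at a time. Each remaining component has $r\le j$, and the components can be treated simultaneously. So $r(X)\le w+j$.

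(b) *Let $X',X''$ be disjoint heavy sets, and let a set $D$ meet them in single vertices $u',u''$. Then every $u'$–$u''$ path in $D$ consists of bridges of $\Gamma[D]$.*

Suppose an edge of the path lies on a cycle in $D$. Extend $X'$ along the path to its first vertex on the cycle, and extend $X''$ backwards to its last. The enlarged sets are disjoint, and each meets the cycle in one vertex. Enlarge the branch sets of their tower minors until they cover the two sets. One arc of the cycle has interior vertices, which we contract to a vertex $Z$. We contract the other arc to an edge. The result is a $(1,h+1)$-tower minor, a contradiction.

(c) *If $X$ is connected and a heavy set $Y$ meets it in exactly one vertex $u$, then $r(X)\le w+2$.*

Let $T$ be the maximal tree of bridges of $\Gamma[X]$ containing $u$. It suffices to prove $r(D)\le w+1$ for each component $D$ of $X\setminus T$. If this fails, (a) gives disjoint connected sets $X_1,X_2\subseteq D$ with $r\ge2$. Both are heavy. Name them so that a shortest path in $X$ from $u$ to their union ends in $X_1$. The component $U$ of $X\setminus X_2$ containing $u$ then contains $X_1$.

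Let $T'$ be the maximal tree of bridges of $\Gamma[U]$ containing $u$. Every $p\in U$ adjacent to $X_2$ lies in $T'$. For $p\ne u$ this follows from (b), applied to $Y$, $X_2\cup\{p\}$ and $U$.

By (B2) and $r(X_1)\ge2$, the set $X_1\setminus T'$ contains a heavy set. Let $X_3$ be the component of $U\setminus T'$ containing it. By (B1), $X_3$ has exactly one neighbour $q$ in $T'$. It has none in $X_2$, so $q$ is its only neighbour in $X\setminus X_3$.

If $q\ne u$, apply (b) to $Y$, $X_3\cup\{q\}$ and the connected set $X\setminus X_3$. It shows that $u$ and $q$ are joined by bridges of $\Gamma[X\setminus X_3]$. These are also bridges of $\Gamma[X]$, because $X_3$ is attached at a single vertex. Thus $q\in T$, and this holds for $q=u$ as well.

But $D$ is connected, meets $X_3$, and contains the set $X_2$, which lies outside $X_3$. So $D$ contains $q$, although $D\cap T=\emptyset$. This proves (c).

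Finally, suppose some component of the graph has $r>2w+2$. By (a) it contains disjoint connected sets $X_1,X_2$ with $r>w+2$. Adding to $X_2$ a shortest path to $X_1$ gives a heavy set that meets $X_1$ in one vertex. This contradicts (c). □

Together with (3.7), the next theorem shows that both the number of splittings and the rate in Theorem 1 are optimal up to a polynomial, the latter among scalar weights.

**Theorem 3.** *There is an absolute constant $C$ such that, for every graph $\Gamma$ and with $\mu=\mu(\Gamma)$,*

$$\operatorname{bd}(\Gamma)\le(4\operatorname{tw}(\Gamma)+8)\,\mu\qquad\text{and}\qquad\operatorname{bd}(\Gamma)\le C\mu^{10}\log^C(2\mu).$$

*If $\Gamma$ is planar with $n$ vertices, then $\operatorname{bd}(\Gamma)\le C\mu\min\{\mu,\log(2n)\}$.*

**Proof.** Take $h$ as in Lemma 4. Theorem 2(ii) gives $h+1\le2\mu$, which is trivial for $h=0$. This proves the first inequality.

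By Theorem 2(i), $\Gamma$ has no $\ell\times\ell$ grid minor for $\ell=2\lfloor\mu\rfloor+2$. A graph without this minor has treewidth less than $c_1\ell^9\log^{c_2}\ell$, with absolute constants $c_1,c_2$ [14, Theorem 1.1]. Substituting this in the first inequality gives the second.

A planar graph without this minor has treewidth at most $6\ell-5$ [15]. Since also $2^h\le n$, Lemma 4 gives the last assertion. □

**Corollary 1.** *We have $\sigma(\Gamma)=1$ if and only if $\Gamma$ is a forest. For any class of graphs the following are equivalent:*

(i) *$\sigma$ is bounded on the class;*

(ii) *$\rho_*$ is bounded away from 1 on the class;*

(iii) *the class has bounded bridge-depth.*

**Proof.** Forests have bridge-depth 1, and every other graph has the triangle $\Delta_2$ as a minor. So the first assertion follows from Theorems 1 and 2. The equivalences follow from (3.7) and Theorem 3. □

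In particular, on a graph with a cycle the method of [3] has no rate independent of the entries, whichever reduction and weights it uses. There is also a consequence for preconditioning that needs no admissibility assumption.

**Corollary 2.** *Let $K<\sigma(\Gamma)$ and $\kappa\ge1$. There is an $A\in\mathcal P(\Gamma)$ such that, for all s.p.d. H-matrices $S_1,\dots,S_K$, the ratio of the extreme eigenvalues of $(S_1^{-1}+\dots+S_K^{-1})A$ exceeds $\kappa$.*

**Proof.** If the ratio is at most $\kappa$, a common scaling gives $A^{-1}/\kappa\preceq\sum_kS_k^{-1}\preceq A^{-1}$. Then $S_k\succeq A$, so $M_k=S_k$ is admissible. Equal weights give $\rho_K(A)\le1-1/(K\kappa)$. As $K<\sigma(\Gamma)$, this cannot hold for every $A\in\mathcal P(\Gamma)$. □

For some common patterns the order of magnitude can be found exactly. By (3.7), the following bounds determine both $\sigma$ and $1/(1-\rho_*)$ up to constant factors.

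**Theorem 4.** (i) *Let $2\le\beta<n$, and let $\Gamma$ join $i,j\in\{1,\dots,n\}$ when $0<|i-j|\le\beta$. Then*

$$\tfrac1{15}\,\beta\log(2n/\beta)\le\mu(\Gamma)\le\operatorname{bd}(\Gamma)\le2\beta\log(2n/\beta).$$

(ii) *For the $\ell\times\ell$ square grid, $\lfloor\ell/2\rfloor\le\mu\le\operatorname{bd}\le3\ell$.*

(iii) *There is a $c>0$ such that, for infinitely many $n$, some graph with $n$ vertices and maximum degree at most 15 has $cn\le\mu\le\operatorname{bd}\le n$.*

**Proof.** (i) Deleting $\beta$ consecutive middle vertices separates the two halves. By induction, $\beta q$ rounds suffice if $n\le\beta(2^q-1)$. The choice $q=\lceil\log(n/\beta+1)\rceil\le2\log(2n/\beta)$ gives the upper bound.

Put $m=\lfloor(\beta+2)/4\rfloor$. Then $m\ge\beta/5$, $4m-1\le\beta+1$ and $3m-1\le\beta$. Arrange consecutive intervals $Y_1,Z_1,Y_2,\dots,Y_{2^h}$ with $|Y_i|=m$ and $|Z_i|=2m-1$. The cliques $Y_i\cup Z_i\cup Y_{i+1}$ form an $(m,h)$-tower with fewer than $2^h\beta$ vertices. For the largest $h$ that fits, we have $h\ge1$ and $n<2^{h+1}\beta$. Hence

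$$h+1\ge\max\{2,\log(n/\beta)\}\ge\tfrac23\log(2n/\beta),$$

and Theorem 2(ii) gives the lower bound.

(ii) The lower bound is Theorem 2(i). Deleting a middle row, and then a middle column of each half, takes at most $3\ell/2$ rounds. It leaves grids whose sides are at most $\ell/2$. Repetition gives the upper bound.

(iii) By Gallager [16], there is a $\delta>0$ such that, for infinitely many $n$, some zero-one matrix $B$ of size $(n/2)\times n$ has the following properties. It has three ones in each column and six in each row, and any fewer than $\delta n$ of its columns are independent modulo 2. Such columns are also independent over $\mathbb R$.

The graph of $Q_0=B^TB$ has maximum degree at most 15. The null space of $Q_0$ has dimension at least $n/2$, while its split subspaces have dimension at most $1/\delta$. Apply Lemma 3 with $h=0$ and $\tau=\delta n/2$. □

Thus tridiagonal matrices need one splitting, while pentadiagonal matrices need $\Theta(\log n)$ in the worst case.

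The restriction to scalar weights in $\rho_*$ cannot be dropped. Take $K=n$ and $E_k=e_ke_k^T$, and let $v_k\to A^{-1}e_k$. Since $\widehat A(v_k)^{-1}Av_k=v_k$ and $\widehat A(v_k)^{-1}\preceq A^{-1}$, we get $G\to A^{-1}$.

The exponent 10 in Theorem 3 comes from the excluded grid theorem, and we do not claim that it is sharp. Whether $\operatorname{bd}(\Gamma)=O(\sigma(\Gamma))$ holds for all graphs is not decided here.

## References

[1] D.P. O'Leary, R.E. White, Multi-splittings of matrices and parallel solution of linear systems, SIAM J. Algebraic Discrete Methods 6 (1985) 630–640.

[2] R.E. White, Multisplitting of a symmetric positive definite matrix, SIAM J. Matrix Anal. Appl. 11 (1990) 69–82.

[3] Z.-H. Cao, Z.-Y. Liu, Symmetric multisplitting of a symmetric positive definite matrix, Linear Algebra Appl. 285 (1998) 309–319.

[4] O. Axelsson, L. Kolotilina, Diagonally compensated reduction and related preconditioning methods, Numer. Linear Algebra Appl. 1 (1994) 155–177.

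[5] M.J. Castel, V. Migallón, J. Penadés, Convergence of non-stationary parallel multisplitting methods for Hermitian positive definite matrices, Math. Comp. 67 (1998) 209–220.

[6] Z.-H. Cao, Convergence of block two-stage iterative methods for symmetric positive definite systems, Numer. Math. 90 (2001) 47–63.

[7] M. Bougeret, B.M.P. Jansen, I. Sau, Bridge-depth characterizes which structural parameterizations of Vertex Cover admit a polynomial kernel, Proc. ICALP 2020; arXiv:2004.12865.

[8] E.G. Boman, D. Chen, O. Parekh, S. Toledo, On factor width and symmetric H-matrices, Linear Algebra Appl. 405 (2005) 239–248.

[9] D. Chen, S. Toledo, Combinatorial characterization of the null spaces of symmetric H-matrices, Linear Algebra Appl. 392 (2004) 71–90.

[10] H. Avron, D. Chen, G. Shklarski, S. Toledo, Combinatorial preconditioners for scalar elliptic finite-element problems, SIAM J. Matrix Anal. Appl. 31 (2009) 694–720.

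[11] A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345–363.

[12] Y. Colin de Verdière, Multiplicities of eigenvalues and tree-width of graphs, J. Combin. Theory Ser. B 74 (1998) 121–146.

[13] W. Czerwiński, W. Nadara, M. Pilipczuk, Improved bounds for the excluded-minor approximation of treedepth, arXiv:1904.13077.

[14] J. Chuzhoy, Z. Tan, Towards tight(er) bounds for the Excluded Grid Theorem, J. Combin. Theory Ser. B 146 (2021) 219–265.

[15] N. Robertson, P. Seymour, R. Thomas, Quickly excluding a planar graph, J. Combin. Theory Ser. B 62 (1994) 323–348.

[16] R.G. Gallager, Low-Density Parity-Check Codes, MIT Press, Cambridge, MA, 1963.
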